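# A Short Proof of the Limiting Geometry of Poisson NMF with the Shifted Log Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson non-negative matrix factorization (NMF) with the shifted log link moves from an additive model toward a multiplicative one as its shift parameter $c$ decreases. Weine, Carbonetto, Irizarry and Stephens determined which strictly positive rate directions survive as $c\to0^+$. There are none unless the cone of the factors contains the constant vector, and in that case they form the softmax image of the centered cone. Here we prove this theorem in two short paragraphs, with no asymptotic expansion and no analysis of loadings or supports. The only auxiliary fact, also used in the original proof, is that finitely generated cones are closed. We also shorten the proof of the accompanying arclength theorem and extend it from $p\ge5$ features to the optimal range $p\ge3$.

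## 1 Introduction

Non-negative matrix factorization (Lee and Seung, 1999) describes each sample by a non-negative combination of a few factors, the columns of a matrix $\mathbf F$. In standard Poisson NMF this combination is the sample's vector of expected counts. The mean vectors available to the model therefore fill the cone generated by the factors, a picture that underlies the study of identifiability in NMF (Donoho and Stodden, 2003).

Weine et al. (2026) introduced "log1p NMF", in which a shifted logarithm of the mean vector is required to lie in this cone. The available means then form a curved set that depends on the shift $c$. The theorem that they call their main result, stated in their appendix on the geometry of the model, describes the strictly positive part of this set as $c\to0^+$. Their proof follows the loadings as they diverge. It needs a lemma approximating the rates by a softmax, a second lemma locating the support of a limit, and an argument that recovers the centered linear predictor from its pairwise differences.

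This note makes two contributions. First, we prove the theorem at full strength without any of these three steps, by following the rates, which converge, instead of the loadings. Second, we give a simpler example for their comparison of the arclengths attainable with two factors, and find exactly the dimensions in which that comparison holds.

The original proof is the only earlier one that we know of. Section 2.1 records what we take from it and from other work.

## 2 Achievable directions in log1p NMF, and connections to earlier work

Fix $\mathbf F\in\mathbb R_{\ge0}^{p\times K}$, and apply logarithms and exponentials to vectors entrywise. Let $\Delta$ be the probability simplex in $\mathbb R^p$, and $\Delta_{>0}$ its strictly positive part. The centering and softmax maps are

$$
\Pi\mathbf x=\mathbf x-\Big(\tfrac1p\textstyle\sum_jx_j\Big)\mathbf 1,
\qquad
\sigma(\mathbf x)=e^{\mathbf x}\Big/\textstyle\sum_je^{x_j}.
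$$

We write

$$
\mathcal C=\operatorname{cone}(\mathbf F)=\{\mathbf F\mathbf l:\mathbf l\ge0\},
\qquad
\bar{\mathcal C}=\Pi\,\mathcal C .
$$

Since $\Pi$ is linear, $\bar{\mathcal C}$ is the cone generated by the centered columns of $\mathbf F$. Both cones are finitely generated and hence closed; Appendix A recalls the proof of this textbook fact. Adding a constant to every coordinate does not change $\sigma$, so $\sigma\circ\Pi=\sigma$ and $\sigma(\bar{\mathcal C})=\sigma(\mathcal C)$.

The link function is $g(\lambda;c)=\max(1,c)\log(1+\lambda/c)$. Following Weine et al. (2026), the directions achievable at a given $c>0$ are

$$
\Lambda_c(\mathbf F)=\{\boldsymbol\lambda\in\Delta: g(\boldsymbol\lambda;c)\in\mathcal C\}.
$$

The set $\mathcal L_{0^+}(\mathbf F)$ consists of all limits of sequences $\boldsymbol\lambda(t)\in\Lambda_{c_t}(\mathbf F)$ with $c_t\to0^+$. The set $\mathcal L_\infty(\mathbf F)$, which corresponds to standard Poisson NMF, is defined in the same way with $c_t\to\infty$.

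Our proof rests on the identity

$$
g(\boldsymbol\lambda;c)=\log(\boldsymbol\lambda+c\mathbf 1)+\log(1/c)\,\mathbf 1,
\qquad 0<c\le1. \tag{1}
$$

### 2.1 Connections with existing results

#### 2.1.1 The original argument

Identity (1) is familiar, and Weine et al. (2026) use its approximate form informally to motivate a baseline factor. We keep two ideas from their proof: centering in order to use the closedness of $\bar{\mathcal C}$, and moving along $\mathbf 1$ in order to reach a prescribed limit.

The simplification comes from two observations. Dividing (1) by $\log(1/c)$ gives the condition $\mathbf 1\in\mathcal C$ at once; this is the usual way of finding a direction of recession (Rockafellar, 1970, Section 8). Also, the path along $\mathbf 1$, when parameterized by $c$, is exactly a straight segment in the simplex, so there is no error term to estimate.

#### 2.1.2 Compositional data and log-linear models

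The map $\Pi\circ\log$ is the centered log-ratio transform of Aitchison (1986). Adding a pseudocount and renormalizing is well known to shrink a composition linearly toward the uniform vector (see, e.g., Erb, 2022), and formula (2) below inverts this shrinkage. The condition $\mathbf 1\in\mathcal C$ is a conic analogue of the presence of an overall effect in a log-linear model (Klimova and Rudas, 2017).

## 3 Results

We begin with the main theorem.

**Theorem 1** (Weine et al., 2026). *For every $\mathbf F\in\mathbb R^{p\times K}_{\ge0}$,*

$$
\mathcal L_{0^+}(\mathbf F)\cap\Delta_{>0}=
\begin{cases}
\sigma(\bar{\mathcal C})&\text{if }\mathbf 1\in\mathcal C,\\
\varnothing&\text{otherwise.}
\end{cases}
$$

*In particular, since $\sigma(\bar{\mathcal C})$ is non-empty, a strictly positive limiting direction exists if and only if $\mathbf 1\in\operatorname{cone}(\mathbf F)$.*

The original statement assumes that no column of $\mathbf F$ is zero. Our proof does not use this assumption.

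The second result compares the two extremes of the model when $K=2$. As in the original, arclength means one-dimensional Hausdorff measure, which agrees with the usual length on an injectively parameterized curve.

**Theorem 2.** *There is an $\mathbf F\in\mathbb R^{p\times2}_{\ge0}$ with $\mathbf 1\in\operatorname{cone}(\mathbf F)$ and*

$$
\operatorname{arclength}\big(\mathcal L_{0^+}(\mathbf F)\big)>\operatorname{arclength}\big(\mathcal L_\infty(\widetilde{\mathbf F})\big)
\quad\text{for all }\widetilde{\mathbf F}\in\mathbb R^{p\times2}_{\ge0}
$$

*if and only if $p\ge3$.*

Weine et al. (2026) proved existence for $p\ge5$.

### 3.1 Proof of Theorem 1

Suppose that $\boldsymbol\lambda(t)\in\Lambda_{c_t}(\mathbf F)$ converges to $\boldsymbol\lambda^*\in\Delta_{>0}$ while $c_t\to0^+$. We may assume that every $c_t<1$. Put $\mathbf z_t=\log(\boldsymbol\lambda(t)+c_t\mathbf 1)$ and $s_t=\log(1/c_t)>0$. Then $\mathbf z_t\to\log\boldsymbol\lambda^*$ and $s_t\to\infty$, and (1) says that $\mathbf z_t+s_t\mathbf 1\in\mathcal C$. Dividing this vector by $s_t$, or centering it, gives respectively

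$$
\mathcal C\ni\mathbf z_t/s_t+\mathbf 1\longrightarrow\mathbf 1,
\qquad
\bar{\mathcal C}\ni\Pi\mathbf z_t\longrightarrow\Pi\log\boldsymbol\lambda^* .
$$

Both cones are closed, so $\mathbf 1\in\mathcal C$ and $\boldsymbol\lambda^*=\sigma(\Pi\log\boldsymbol\lambda^*)\in\sigma(\bar{\mathcal C})$.

Conversely, suppose that $\mathbf 1\in\mathcal C$ and $\boldsymbol\lambda^*\in\sigma(\bar{\mathcal C})=\sigma(\mathcal C)$. Write $\boldsymbol\lambda^*=e^{\mathbf x}/Z$ with $\mathbf x\in\mathcal C$ and $Z=\sum_je^{x_j}\ge1$. For $0<c\le1/Z$, set

$$
\boldsymbol\lambda_c=(1+pc)\boldsymbol\lambda^*-c\mathbf 1. \tag{2}
$$

Its entries sum to $1$, and they are non-negative because $\mathbf x\ge0$ gives $\lambda_j^*\ge1/Z\ge c$. By (1),

$$
g(\boldsymbol\lambda_c;c)=\mathbf x+\log\Big(\frac{1+pc}{cZ}\Big)\mathbf 1,
$$

which lies in $\mathcal C$ because $cZ\le1$. Thus $\boldsymbol\lambda_c\in\Lambda_c(\mathbf F)$, and $\boldsymbol\lambda_c\to\boldsymbol\lambda^*\in\Delta_{>0}$ as $c\to0^+$. $\blacksquare$

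### 3.2 Proof of Theorem 2

We first verify the bound $\operatorname{arclength}(\mathcal L_\infty(\widetilde{\mathbf F}))\le\sqrt2$ of Weine et al. (2026). For $c\ge1$ and $0\le\lambda\le1$ we have $|g(\lambda;c)-\lambda|\le1/(2c)$. Since $\operatorname{cone}(\widetilde{\mathbf F})$ is closed, it follows that $\mathcal L_\infty(\widetilde{\mathbf F})\subseteq\operatorname{cone}(\widetilde{\mathbf F})\cap\Delta$. This intersection is the convex hull of the non-zero columns of $\widetilde{\mathbf F}$, each scaled to sum to $1$. It therefore lies in a segment with endpoints $\mathbf a,\mathbf b\in\Delta$, and $\|\mathbf a-\mathbf b\|^2\le\|\mathbf a\|^2+\|\mathbf b\|^2\le2$.

Now let $p\ge3$. Put $\mathbf v=\mathbf e_1-\mathbf e_2$, where $\mathbf e_j$ is the $j$th coordinate vector, and take

$$
\mathbf F=[\,\mathbf 1+\mathbf v\quad\mathbf 1-\mathbf v\,].
$$

The columns are non-negative, their average is $\mathbf 1$, and their centered versions are $\pm\mathbf v$. By Theorem 1, $\mathcal L_{0^+}(\mathbf F)$ contains the curve $r\mapsto\sigma(r\mathbf v)$, $r\in\mathbb R$. This curve is injective, since the ratio of its first two coordinates is $e^{2r}$. It passes through $\mathbf 1/p$ at $r=0$, and tends to $\mathbf e_1$ as $r\to\infty$ and to $\mathbf e_2$ as $r\to-\infty$. Its length is therefore at least

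$$
\|\mathbf e_1-\mathbf 1/p\|+\|\mathbf e_2-\mathbf 1/p\|=2\sqrt{1-1/p}>\sqrt2 .
$$

Finally, if $p\le2$, choose $\widetilde{\mathbf F}$ whose columns generate all of $\mathbb R^p_{\ge0}$. Then $\Lambda_c(\widetilde{\mathbf F})=\Delta$ for every $c$. Hence $\mathcal L_\infty(\widetilde{\mathbf F})=\Delta$ contains every $\mathcal L_{0^+}(\mathbf F)$, and the strict inequality is impossible. $\blacksquare$

## 4 Discussion

We have shown that the strictly positive limiting geometry of log1p NMF can be read directly from identity (1). The divergent term forces the constant vector into the cone of the factors, and the convergent term identifies the limit. In the converse direction, formula (2) is explicit: it approaches each point of $\sigma(\bar{\mathcal C})$ through all sufficiently small $c$, with $\ell_1$ error at most $2pc$.

The auxiliary lemmas of Weine et al. (2026) carry some information that the two theorems do not need. Their support lemma constrains limits that have zero entries, and their staircase construction gives arclengths that grow like $\log p$. Our example is designed only to exceed $\sqrt2$, which it does in every dimension where this is possible.

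Finally, both theorems hold $\mathbf F$ fixed as $c$ varies. Fitted factors generally change with $c$, and describing their limits is a separate problem.

## Appendix A. Finitely generated cones are closed

We recall the classical Carathéodory-type argument, by induction on the number $m$ of generators $\mathbf v_1,\dots,\mathbf v_m$. If they are linearly independent (including the case $m=0$), their cone is the image of a closed orthant under a linear isomorphism onto a subspace, and so is closed.

Otherwise, take a relation $\sum_ka_k\mathbf v_k=\mathbf 0$ with some $a_k>0$. Given a point $\sum_ku_k\mathbf v_k$ with $\mathbf u\ge0$, replace $\mathbf u$ by $\mathbf u-r\mathbf a$, where $r=\min_{a_k>0}u_k/a_k$. The point is unchanged, the coefficients stay non-negative, and one of them is now zero. The cone is thus the union of the $m$ cones obtained by omitting one generator, each of which is closed by induction. $\blacksquare$

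## References

J. Aitchison. *The Statistical Analysis of Compositional Data*. Chapman and Hall, 1986.

D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In *Advances in Neural Information Processing Systems*, pages 1141–1148, 2003.

I. Erb. Power transformations of relative count data as a shrinkage problem. arXiv:2205.09215, 2022.

A. Klimova and T. Rudas. On the role of the overall effect in exponential families. arXiv:1706.02946, 2017.

D. D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature*, 401:788–791, 1999.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

E. Weine, P. Carbonetto, R. A. Irizarry, and M. Stephens. A new family of Poisson non-negative matrix factorization methods using the shifted log link. arXiv:2601.05845, 2026.
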